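# Learning the Size of the Crowd in Pay-Per-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## When Uncertainty Costs Swoopo

**Abstract.** Byers, Mitzenmacher and Zervas showed that a pay-per-bid auctioneer gains when players are unsure how many rivals they face, even if their estimate is right on average. Those players never revise their beliefs. We ask what happens when they draw the Bayesian inference from the fact that the auction is still running. In our model each bidder acts once and sees only the number of bids so far.

The conclusion reverses. Consider a fixed-price auction for an item of value $v$, worth at least 100 bid fees. For *every* nondegenerate common prior that is symmetric about the true number of players, expected revenue in the randomizing equilibrium lies strictly between $v\ln 2$ and $v$. Both constants are best possible, and 100 cannot be replaced by 7.7.

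For general finitely supported priors we find the limiting revenue as $v$ grows. It depends on the prior only through the percentile at which the truth falls. In this limit, symmetric uncertainty hurts the seller in an ascending-price auction exactly when the price increment is smaller than the bid fee.

## 1 Introduction

In the auctions made popular by Swoopo, each bid costs a fee $b$, and the item goes to whoever bids last. A bid is a wager that everyone else will now stay silent. In the standard model the players randomize so that this wager is fair, and the auctioneer collects the item's value $v$ on average.

To randomize correctly, a player must know the size of the crowd. Byers, Mitzenmacher and Zervas [3] observed that real players do not. In Section 3.4 of their paper, they fix the true number of players and give everyone a belief distribution with the correct mean. A convexity argument then shows that revenue rises.

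The effect can be enormous. Take their default auction, with a \$100 item, a \$1 fee and 50 players. If the players think that 20 and 80 are equally likely, the analysis gives an expected revenue above \$24,000.

That auction lasts for tens of thousands of bids, and throughout it the players give even odds to a population under which it would have ended after about fifty. They need no side information to do better, since the number of bids tells them. *Does uncertainty still favor the auctioneer once players take this number into account?*

One might expect updating just to shrink the gain. We show that it changes the sign. Call a prior *centered* if it is symmetric about the true population and is not a point mass. Our results concern the equilibrium of Section 2, in which each bidder acts once and priors have finite support.

- **Centered priors (Section 3).** In a fixed-price auction, revenue always exceeds $v\ln2$. It is less than $v$ whenever $v/b\ge100$. In the example above, the auctioneer loses money.
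- **General priors (Section 4).** Suppose the prior has no atom at the true population and puts mass $G>0$ above it. As $v$ grows, fixed-price revenue is asymptotic to $v\ln(1/G)$. So the auctioneer breaks even when the truth is at the $1-1/e$ quantile of the prior, roughly the 63rd percentile. We also treat atoms and ascending prices.
- **Differing priors (Section 5).** If players hold different priors and are unaware of this, the limit is governed by the harmonic mean of their quantiles, provided this mean crosses the true value strictly.

### 1.1 Related Work

The fair-bet equilibrium comes from Augenblick [1], Hinnosaar [5], and Platt, Price and Tappen [9]. The last paper also allows a Poisson number of participants at each step, with a known mean. Nanney [8] studies further models of informational asymmetry at Swoopo.

Our starting point is [3], which mentions belief updating and leaves it aside. To our knowledge, its effect on their revenue comparison has not been examined.

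Unknown numbers of bidders have been studied in other formats: by McAfee and McMillan [7], by Bos [2] for wars of attrition and all-pay auctions, and by Lauermann and Speit [6] for common values. Gallice [4] finds that such uncertainty raises profits in price reveal auctions.

We borrow two ideas. A bidder's own presence is evidence about the population [7]. Also, survival shifts a mixture toward its longer-lived components, as in Proschan's explanation of decreasing failure rates [10]. The one-at-a-time elimination of states in Section 4 resembles the "catering to the bias" of Saeedi, Shen and Shourideh [11]. There a principal designs it, whereas here it arises from the bidding.

## 2 A Pay-Per-Bid Model with Updated Beliefs

An item is worth $v$ to every player, and a bid costs $b\in(0,v)$. Players are risk-neutral. Write $\delta=b/v$, and let $T$ be the total number of bids.

In a *fixed-price* auction we take the price to be zero, so revenue is $R=bT$. (For a price $p$, replace $v$ by $v-p$ and add $p$ to the revenue.) In an *ascending-price* auction each bid raises the price by $s$, so $R=(b+s)T$. As in [3], we then assume that $Q=(v-b)/s$ is an integer, and nobody makes a bid beyond the $Q$th.

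Bid $t$ is a fair bet if it wins with probability $\delta_t$. Here $\delta_t=\delta$ at a fixed price, and $\delta_t=b/(v-st)$ at an ascending price.

Let $M$ be the number of *challengers*, the players able to outbid the leader. It corresponds to $n-1$ in [3]. It is constant during the auction but unknown. Players share a prior $\pi$ for $M$ on the positive integers, with smallest support point $m_1$ and largest $m_2$.

A player who knows only $\pi$ places the opening bid. After each bid, $M$ challengers are drawn uniformly from a fresh pool of $N$ people, for some large fixed $N$. They see the number of bids and decide simultaneously whether to try to bid. If none tries, the leader wins. Otherwise one of those who try is selected uniformly, pays $b$, and becomes the leader.

Suppose each challenger passes with probability $x_t$ after bid $t$. Given $M=j$, the probability that $T>t$ is
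$$S_t(j)=\prod_{q=1}^t(1-x_q^{\,j}).$$
Define the posterior $\pi_t(j)\propto\pi(j)S_{t-1}(j)$, and write $E_t$ for expectation under it.

This is the relevant belief for the player who makes bid $t$. Indeed, consider someone in the pool after bid $t$ who will try to bid if drawn. The probability that $M=j$ and she makes bid $t+1$ is
$$\pi(j)S_{t-1}(j)\cdot\frac jN\cdot\frac{1-x_t^{\,j}}{j(1-x_t)}\ \propto\ \pi_{t+1}(j).$$
The indifference condition is therefore
$$E_t\big[x_t^M\big]=\delta_t. \tag{1}$$
Following [3], we impose it on the opening bid as well.

The left side of (1) increases strictly from 0 to 1 with $x_t$, so (1) determines $x_1,x_2,\dots$ in turn. The result is a perfect Bayesian equilibrium. It is the only symmetric one with a fair opening bid in which challengers randomize at every step (up to the $Q$th bid, if the price ascends). The fixed-price analysis in [3] solves (1) for $t=1$ and uses $x_1$ forever.

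We will use three consequences of (1):
$$\bar S_t:=\sum_j\pi(j)S_t(j)=\prod_{q\le t}(1-\delta_q),\qquad \delta_t^{1/m_1}\le x_t\le\delta_t^{1/m_2},\qquad x_t\le x_{t+1}. \tag{2}$$
The first two are immediate. The third holds because
$$E_{t+1}[x_t^M]=\frac{\delta_t-E_t[x_t^{2M}]}{1-\delta_t}\le\delta_t\le\delta_{t+1}.$$

By the first identity, revenue averaged over the prior is $v$, as with full information. Like [3], we want the revenue at a fixed *true* number $m$ of challengers. From now on $E[R]$ and $E[T]=\sum_{t\ge0}S_t(m)$ refer to this true value. We allow $\pi(m)=0$, since no bid count contradicts the prior.

## 3 Centered Uncertainty in the Number of Bidders

### 3.1 Motivation

With a centered prior, the players initially bid too often, exactly as in [3]. As the auction continues they discard the small populations, and eventually they bid too seldom. We must compare the early gain with the late loss. Throughout this section the price is fixed.

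**Theorem 1.** *Let $\pi$ be centered at $m$. Then $E[R]>v\ln 2$. If $v/b\ge100$, then also $E[R]<v$.*

Both constants are sharp. If $M=m\pm1$ with equal probabilities and $m\to\infty$, then (2) gives $x_t^m\to\delta$ uniformly in $t$, so $E[R]\to v$. Theorem 5 will show that $E[R]/v\to\ln2$ as $v\to\infty$ for every centered prior with $\pi(m)=0$.

### 3.2 The Auctioneer Loses

We summarize the posterior by one bounded statistic, and use it to bound the revenue still to come. Put
$$a=\frac Mm,\qquad f=\frac{\delta^a}{\delta+\delta^a},\qquad u_t=E_t[f],\qquad \Lambda(u)=\frac{2+16u}{15-10u}.$$
On $[0,1/2]$ the function $\Lambda$ is positive, increasing and strictly convex, with $\Lambda(1/2)=1$.

The values of $f$ at $a=1+r$ and $a=1-r$ sum to 1. A centered prior therefore has $u_1=1/2$, and it also has $m_2\le2m$. So the upper bound in Theorem 1 is a case of the following.

**Proposition 2.** *Suppose that $v/b\ge100$, that $\pi$ is not a point mass, that $m_2\le 2m$, and that $u_1\le1/2$. Then $E[R]<v\Lambda(u_1)$.*

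*Proof.* Fix $t$. Let $h=x_t^m$ be the true probability that bid $t$ wins, and write
$$\eta=h/\delta,\qquad X=x_t^M=h^a,\qquad u=u_t,\qquad w=u_{t+1}.$$
Since $E_t[X]=\delta$ and $a\le2$, we have $h\le\sqrt\delta\le0.1$. We will prove
$$\Lambda(u)>\delta+(1-h)\Lambda(w). \tag{3}$$
Multiplying (3) by $S_{t-1}(m)$ and summing over $t$ gives $\Lambda(u_1)>\delta E[T]$, which is the proposition.

*Step 1: the update.* Bayes' rule gives $(1-\delta)w=u-E_t[fX]$. Both $f$ and $X$ decrease strictly with $M$, so $E_t[fX]>\delta u$. Hence $w<u$, and by induction $u\le 1/2$.

The definition of $f$ gives the identity $(1-f)X=\delta f\eta^a$. Therefore
$$(1-\delta)w=u-\delta+\delta E_t[f\eta^a]. \tag{4}$$

*Step 2: replacing $\eta^a$ by $\eta$.* Let $r=a-1\in[-1,1]$. Applying $|\sinh(ry)|\le|r||\sinh y|$ with $y=\frac12\ln\eta$ gives
$$|\eta^a-\eta|\le|r|\,|\eta-1|\,\eta^{a/2}.$$
Combining this with the identity from Step 1,
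$$f\cdot(\eta^a-\eta)\le|\eta-1|\cdot|r|\sqrt{f(1-f)}\cdot\sqrt{X/\delta}. \tag{5}$$
Write $Y=\ln(1/\delta)>4.6$ and $z=|r|Y$.

Suppose first that $\eta\ge1$. We have $\cosh^2y\ge1+y^2+y^4/3\ge(1+2/\sqrt3)y^2$, so $y/\cosh y\le0.69$. Thus
$$|r|\sqrt{f(1-f)}=\frac{z/2}{Y\cosh(z/2)}\le0.15 .$$
Since $E_t\sqrt{X/\delta}\le1$, the left side of (5) has expectation at most $0.15(\eta-1)$.

Suppose next that $\eta<1$. The left side of (5) is then positive only when $r<0$, and there $1-f=1/(1+e^z)$. On $z\ge0$, the function $z^2/(1+e^z)$ is largest at the root of $(z-2)e^z=2$. That root is below $2.22$, and the value there is $z(z-2)<1/2$. So $|r|\sqrt{1-f}\le1/(\sqrt2\,Y)$ for $r<0$.

By Cauchy–Schwarz, $E_t\sqrt{fX/\delta}\le\sqrt u\le1/\sqrt2$. Hence in this case the left side of (5) has expectation at most $(1-\eta)/(2Y)\le(1-\eta)/9$.

Substituting these bounds into (4) and rearranging,
$$(1+h)(u-w)\ge\delta D(\eta), \tag{6}$$
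where
$$D(\eta)=1-(1+\eta)w-\tfrac19(1-\eta)_+-0.15(\eta-1)_+ .$$

*Step 3: verifying (3).* Inequality (3) says that $\Lambda(u)-\Lambda(w)>\delta(1-\eta\Lambda(w))$. This is clear if $\eta\ge1/\Lambda(w)$, since $u>w$. Otherwise, by strict convexity and (6), it suffices to show
$$\Lambda'(w)D(\eta)\ge(1+h)(1-\eta\Lambda(w)). \tag{7}$$
We have
$$\Lambda'(w)=\frac{10.4}{(3-2w)^2},\qquad 1-\Lambda(w)=\frac{2.6(1-2w)}{3-2w}.$$
We check three values of $\eta$, for all $w\in[0,1/2]$.

- At $\eta=0$, we have $\Lambda'(w)D(0)\ge1.01$. This holds because $10.4(\frac89-w)-1.01(3-2w)^2$ is concave and is positive at $w=0$ and $w=1/2$.
- At $\eta=1$, we have $\Lambda'(w)D(1)=\frac4{3-2w}(1-\Lambda(w))\ge1.1(1-\Lambda(w))$.
- At $\eta=1/\Lambda(w)$, we have $D(\eta)=(1-2w)(0.05+3w)/(2+16w)\ge0$.

The function $D$ is affine on $[0,1]$ and on $[1,1/\Lambda(w)]$. On the first interval, interpolation gives $\Lambda'(w)D(\eta)\ge1.01(1-\eta\Lambda(w))$, and there $h\le\delta\le0.01$. On the second it gives $\Lambda'(w)D(\eta)\ge1.1(1-\eta\Lambda(w))$, and $h\le0.1$. This proves (7). ∎

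### 3.3 The Loss Is Less Than 31%

We now prove the lower bound in Theorem 1, for every $\delta\in(0,1)$. The idea is to race the true auction against an auction drawn from the prior.

Fix $j>k\ge1$. Run two independent auctions with the same probabilities $x_t$, one with $j$ challengers and one with $j-k$. Let $A(j,k)$ be the probability that the first lasts strictly longer, minus the probability that the second does.

Let $\tau_j$ be the first bid at which either auction ends. Conditioning on $\tau_j$ gives $A(j,k)=E[g_j(x_{\tau_j})]$, where
$$g_j(x)=\frac{x^{j-k}-x^j}{x^{j-k}+x^j-x^{2j-k}}=\frac{1-x^k}{1+x^k-x^j}.$$

Clearly $g_j(x)$ decreases with $j$. It also decreases with $x$. To see this, put $i=j-k$ and $y=-\ln x$. Then $1/g_j-1=x^k(2-x^i)/(1-x^k)$, and the derivative of its logarithm with respect to $\ln x$ is
$$\frac k{1-x^k}-\frac{ix^i}{2-x^i}\ \ge\ \frac1y-\frac1{ey}\ >\ 0.$$

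For $1\le k<m$, the time $\tau_m$ is stochastically smaller than $\tau_{m+k}$. Since $x_t$ is nondecreasing,
$$A(m,k)\ge E[g_{m+k}(x_{\tau_m})]\ge A(m+k,k).$$
In words, the true auction's advantage over population $m-k$ is at least its disadvantage against population $m+k$.

Let $T'$ be the length of an independent auction with $M$ drawn from $\pi$. Averaging over $k$ and using the symmetry of $\pi$,
$$\Pr[T>T']\ge\Pr[T<T']. \tag{8}$$
Equivalently, $\Pr[T'>T]+\Pr[T'\ge T]\le1$. By (2), $T'$ is geometric with parameter $\delta$, so
$$(2-\delta)\,E\big[(1-\delta)^{T-1}\big]\le1.$$
Put $\lambda=-\ln(1-\delta)$. Jensen's inequality and $2-\delta\ge2\sqrt{1-\delta}$ now give
$$E[T]\ge\frac12+\frac{\ln2}\lambda .$$

If $\delta\le3/4$, then $\delta/\lambda\ge\sqrt{1-\delta}\ge1-2\delta/3$, where the first step compares the logarithmic and geometric means of $1$ and $1-\delta$. Hence
$$E[R]/v=\delta E[T]\ge\ln2+\delta\left(\tfrac12-\tfrac23\ln2\right)>\ln2.$$
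If $\delta>3/4$, the opening bid alone brings in more than $v\ln2$. This completes the proof of Theorem 1. ∎

### 3.4 Cheap Items and Narrow Priors

The upper bound needs some restriction on $v/b$. Take $\delta=1-2^{-1/5}$, so that $v/b=7.725\ldots$ Let $M$ be $1$ or $2m-1$ with equal probabilities. By (2),
$$S_5(1)+S_5(2m-1)=1.$$

We claim that $x_5^m\to0$ as $m\to\infty$. Otherwise $x_5^m\ge c>0$ along a subsequence. Then $x_5\to1$, so $S_5(1)\to0$, while $S_5(2m-1)\le1-c^2$. This contradicts the identity above.

By monotonicity of $x_t$, it follows that $S_5(m)\to1$. Since $x_t^m\le\sqrt\delta$ for every $t$,
$$\liminf_{m\to\infty}E[T]\ge5+\delta^{-1/2}=7.779\ldots>v/b.$$
So the constant 100 cannot be lowered to 7.7.

This example uses a very wide prior. For narrow priors the reversal holds at every $v/b$, and it needs only the correct-mean hypothesis of [3].

**Proposition 3.** *Suppose $\pi$ has mean $m$ and is not a point mass. If $\kappa=m_2/m_1$ satisfies $\kappa\,(v/b)^{\kappa-1}<2$, then $E[R]<v$.*

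*Proof.* Hold the sequence $x_t$ fixed and write $y_t=-\ln x_t$. For real $j\in[m_1,m_2]$, let $L_t(j)$ be the expected number of bids from bid $t$ onward, given that bid $t$ is made. Then
$$L_t=1+(1-e^{-jy_t})L_{t+1}.$$
By (2), with $Y=\ln(v/b)$, we have $y_t\in[Y/m_2,Y/m_1]$. Hence $L_t\in[e^{jY/m_2},e^{jY/m_1}]$.

The series for $L_t$ and its derivatives in $j$ converge geometrically. Differentiating the recurrence and unrolling it gives
$$L_t'=E[\,y_TL_{T+1}\mid T\ge t\,],\qquad L_1''=E\big[y_T(2L'_{T+1}-y_TL_{T+1})\big],$$
where the expectations are taken at population $j$.

Any two of the numbers $y_tL_{t+1}$ are within a factor $\kappa e^{(\kappa-1)Y}<2$ of each other. Thus $L_1''>0$. By Jensen's inequality and (2), $L_1(m)<\sum_j\pi(j)L_1(j)=v/b$. ∎

## 4 General Priors and Valuable Items

### 4.1 Motivation

When $v/b$ is large, the probabilities $x_t^{\,j}$ for different $j$ have different orders of magnitude. A player who bids is then essentially betting on the smallest population that remains plausible. The players rule out the candidates in increasing order, and the auction ends when they reach the truth.

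To make this precise, fix $\pi$ and $m$. Put $G^-=\pi(M>m)$ and $G^+=\pi(M\ge m)$. Let $U$ be uniform on $[G^-,G^+]$, which is a single point if $\pi(m)=0$.

**Lemma 4.** *Consider a sequence of auctions and bid counts $t$ along which $\delta_t\to0$ and $\bar S_t\to u\notin\{G^-,G^+\}$. Then $S_t(m)\to\Pr[U<u]$.*

*Proof.* By (2), $x_t\to0$. For $j'>j$ and $q\le t$, Bernoulli's inequality gives
$$1-x_q^{\,j'}\ge1-x_tx_q^{\,j}\ge(1-x_q^{\,j})^{x_t}.$$
Hence $S_t(j')\ge S_t(j)^{x_t}$.

Pass to a subsequence on which $S_t(j)\to\sigma_j$ for each $j\le\max(m,m_2)$. Then $\sigma_j>0$ forces $\sigma_{j'}=1$ for all $j'>j$. Since $u=\sum_j\pi(j)\sigma_j$, we obtain
$$\sigma_m>0\ \Rightarrow\ u\ge G^-+\pi(m)\sigma_m,\qquad \sigma_m<1\ \Rightarrow\ u\le G^-+\pi(m)\sigma_m.$$
So $\sigma_m$ is 0 if $u<G^-$, is 1 if $u>G^+$, and is $(u-G^-)/\pi(m)$ in between. This value does not depend on the subsequence. ∎

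### 4.2 Fixed-Price Auctions

**Theorem 5.** *Fix $b$, $\pi$ and $m\le m_2$. As $v\to\infty$,*
$$E[R]/v\to E[\ln(1/U)].$$

*Proof.* We have $E[R]/v=\int_0^\infty S_{\lfloor y/\delta\rfloor}(m)\,dy$. By Lemma 4, the integrand tends to $\Pr[U<e^{-y}]$ for almost every $y$. Since $G^+S_t(m)\le\bar S_t$, the integrand is at most $e^{1-y}/G^+$. Dominated convergence finishes the proof. ∎

The size of the players' errors has disappeared from the answer. Only the prior mass on each side of the truth remains. A centered prior with $\pi(m)=0$ has $U=1/2$, which gives the constant $\ln2$.

The theorem also shows that symmetry in Theorem 1 cannot be weakened to a correct mean. The prior with mass $3/4$ on $m-1$ and $1/4$ on $m+3$ has mean $m$, and its limit is $\ln4>1$.

### 4.3 Ascending-Price Auctions

**Theorem 6.** *Fix $b$, $s$, $\pi$ and $m$, and let $v=b+sQ\to\infty$. Then*
$$E[R]/v\to(1+b/s)\,E\big[1-U^{s/b}\big].$$
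*For a centered prior, this limit is less than 1 if $s<b$, equal to 1 if $s=b$, and greater than 1 if $s>b$.*

*Proof.* For $0<y<1$ and $t=\lfloor yQ\rfloor$, we have $\delta_t\to0$ and $\sum_{q\le t}\delta_q\to-(b/s)\ln(1-y)$. Hence $\bar S_t\to(1-y)^{b/s}$. By Lemma 4 and bounded convergence,
$$\frac{E[T]}Q=\int_0^1S_{\lfloor yQ\rfloor}(m)\,dy\ \to\ E\big[1-U^{s/b}\big].$$
Multiplying by $(b+s)Q/v\to1+b/s$ gives the formula.

Let $\varphi(u)=(1+b/s)(1-u^{s/b})$ and let $V$ be uniform on $[0,1]$, so that $E\varphi(V)=1$. For a centered prior, $U$ is distributed as $\pi(m)V+(1-\pi(m))/2$, with $\pi(m)<1$.

If $s<b$, then $\varphi$ is strictly convex, and
$$E\varphi(U)\le\pi(m)+(1-\pi(m))\varphi(1/2)<1.$$
If $s>b$, then $\varphi$ is strictly concave and both inequalities reverse. If $s=b$, then $\varphi$ is affine. ∎

The typical Swoopo parameters reported in [3] are a fee of 60 cents and increments of 1 to 24 cents. All of these have $s<b$.

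## 5 Asymmetries in Beliefs

We finally combine updating with the asymmetry-unaware players of [3], in a fixed-price auction. At each step, the $i$th of the $m$ challengers holds a finitely supported prior $\pi^i$ and assumes that everyone shares it. She therefore passes with the probability $x_{i,t}$ that (1) assigns to $\pi^i$. As in [3], each player follows the equilibrium of the game she believes she is in.

Define the quantiles and their reciprocal sum by
$$j_i(u)=\min\{j:\pi^i(M>j)\le u\},\qquad\Phi(u)=\sum_{i=1}^m\frac1{j_i(u)}.$$
The function $\Phi$ is nondecreasing. It exceeds 1 exactly when the harmonic mean of the $j_i(u)$ is below $m$.

**Theorem 7.** *Fix $b$ and the priors. Suppose that for some $u^*\in(0,1)$ we have $\Phi<1$ on $(0,u^*)$ and $\Phi>1$ on $(u^*,1)$. Then $E[R]/v\to\ln(1/u^*)$ as $v\to\infty$.*

*Proof.* Fix $u\in(0,1)$ different from all the numbers $\pi^i(M>j)$, and let $t=\lceil\ln(1/u)/\delta\rceil$. Fix $i$, put $j=j_i(u)$, and let $S^i$ denote the survival probabilities in the game with common prior $\pi^i$.

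By Lemma 4, $S_t^i(j)$ has a limit strictly between 0 and 1. Condition (1) and a union bound give, respectively,
$$\pi^i(j)S^i_{t-1}(j)\,x_{i,t}^{\,j}\le\delta,\qquad 1-S_t^i(j)\le t\,x_{i,t}^{\,j}.$$
Hence $x_{i,t}^{\,j}=\Theta(\delta)$. The true probability that bid $t$ wins is therefore
$$h_t=\prod_ix_{i,t}=\Theta\big(\delta^{\Phi(u)}\big).$$
By (2), the sequence $h_1,h_2,\dots$ is nondecreasing.

If $u>u^*$, then $\Pr[T\le t]\le th_t\to0$, so $\liminf\delta E[T]\ge\ln(1/u)$. If $u<u^*$, then $E[T]\le t+1/h_t$ and $\delta/h_t\to0$, so $\limsup\delta E[T]\le\ln(1/u)$. Letting $u$ tend to $u^*$ from each side finishes the proof. ∎

Under these hypotheses, the limiting profit margin is positive exactly when $u^*<1/e$. Roughly, the players' 63rd-percentile estimates must fall short of the truth in harmonic mean.

## 6 Conclusions and Future Work

Underestimating the crowd can still enrich the auctioneer when players update on the number of bids. Uncertainty centered on the truth has the opposite effect. In a fixed-price auction for an item worth at least 100 fees, it always costs the auctioneer money, and the worst-case loss is a $1-\ln2$ fraction of the item's value.

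Three questions remain open. The smallest threshold that can replace 100 in Theorem 1 lies somewhere between 7.7 and 100. Our ascending-price result is only a limit, and a bound uniform over priors would be desirable.

Finally, our equilibrium relies on each bidder acting once and seeing only the bid count. A long-lived bidder could also learn from usernames and from the ties she loses. Our results do not cover that game.

## References

[1] N. Augenblick. The sunk-cost fallacy in penny auctions. *Review of Economic Studies*, 83(1):58–86, 2016.

[2] O. Bos. Wars of attrition and all-pay auctions with stochastic competition. MPRA Paper 34810, 2011.

[3] J. W. Byers, M. Mitzenmacher, and G. Zervas. Information asymmetries in pay-per-bid auctions: How Swoopo makes bank. arXiv:1001.0592. Short version in *Proc. ACM EC*, 2010.

[4] A. Gallice. Price reveal auctions. *The B.E. Journal of Theoretical Economics*, 2016.

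[5] T. Hinnosaar. Penny auctions. *International Journal of Industrial Organization*, 48:59–87, 2016.

[6] S. Lauermann and A. Speit. Bidding in common-value auctions with an unknown number of competitors. *Econometrica*, 91(2):493–527, 2023.

[7] R. P. McAfee and J. McMillan. Auctions with a stochastic number of bidders. *Journal of Economic Theory*, 43(1):1–19, 1987.

[8] J. Nanney. *"Entertainment Shopping": An Analysis of Profit and Strategy in a New Auction Format*. Undergraduate thesis, Harvard College, 2010.

[9] B. C. Platt, J. Price, and H. Tappen. Pay-to-bid auctions. NBER Working Paper 15695, 2010.

[10] F. Proschan. Theoretical explanation of observed decreasing failure rate. *Technometrics*, 5(3):375–383, 1963.

[11] M. Saeedi, Y. Shen, and A. Shourideh. Getting the agent to wait. arXiv:2407.19127, 2024.
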